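# Optimal Linear Fusion With Several Outputs for Gaussian Detection With Ordered Covariances

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center that tests two Gaussian hypotheses may retain $k$ linear combinations of its data instead of one. Quan, Ma, Cui, and Sayed found the best single combination under the Neyman–Pearson criterion from a rank-one solution of a semidefinite program (SDP). We extend this result to $k$ combinations, with arbitrary means and at every false alarm level, assuming ordered covariances $\boldsymbol\Sigma_1\succeq\boldsymbol\Sigma_0$. If the largest eigenvalue $\lambda_1$ of $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_1$ has multiplicity at least $k$, a globally optimal rule consists of one rank-one SDP solution and $k-1$ eigenvectors, and only one scalar has to be searched. This covers $M$ independent, identically distributed snapshots with $k\le M$ outputs. For an arbitrary spectrum with $\boldsymbol\Sigma_1\succ\boldsymbol\Sigma_0$, we construct a rule whose miss probability is at most $\sqrt{\lambda_1}$ times the best possible with $k$ outputs, regardless of $k$, the dimension, and the means. Finally, at false alarm levels up to $1/2$, the best single-threshold linear rule has a miss probability within the factor $(\det\boldsymbol\Sigma_1/\det\boldsymbol\Sigma_0)^{1/2}$ of that of the likelihood-ratio test.**

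***Index Terms*—Distributed detection, linear dimension reduction, log-concavity, Neyman–Pearson criterion, semidefinite programming.**

## I. Introduction

In a distributed detection system, the statistics reported by the sensors must be merged into one decision. When they are jointly Gaussian with different covariances under the two hypotheses, the likelihood-ratio test (LRT) is quadratic, and its cost grows with the square of the data dimension. A weighted sum is much cheaper, but it can discard most of the information carried by the change in covariance. A natural compromise is to keep a few weighted sums and to base the decision on them.

The case of one sum is well understood. Anderson and Bahadur [3] described the admissible threshold rules. Quan, Cui, and Sayed [2] optimized the weights for spectrum sensing. Quan, Ma, Cui, and Sayed [1] approached the problem through a semidefinite program (SDP) and proved that the SDP has a rank-one solution. Taricco [4] later reduced the problem to a scalar equation.

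With several sums, the optimal subspace is known when the means are equal [5], [6] or the covariances are equal. When both differ, the usual practice is to replace the error probabilities by a divergence; see [7], [8], and the review in [9]. Designs that combine one discriminant direction with covariance eigenvectors appear in [7] and [8] for that purpose. We are not aware of a guarantee for such designs under the Neyman–Pearson criterion. The difficulty is that the miss probability has no closed form and is a nonconvex function of the subspace.

In this correspondence, we work directly with the error probabilities. We assume that the covariances are ordered, as happens when an independent signal is added to noise. Theorem 1 shows that, if the leading generalized eigenvalue has multiplicity at least $k$, the rank-one solution of an SDP of the type used in [1] yields the exact optimum with $k$ outputs. Theorem 2 removes the multiplicity assumption, for strictly ordered covariances, at the price of a factor $\sqrt{\lambda_1}$ in the miss probability. Because this guarantee is multiplicative, it remains informative for very small error probabilities. Corollary 3 bounds the gap to the LRT, which [1] examined numerically.

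The proofs rest on Prékopa's theorem [11]. For Theorem 1, the key step is to extrapolate the two densities geometrically to a third, log-concave function that is proportional to both on the decision boundary. The optimality condition then becomes the reverse of a variance inequality of Brascamp and Lieb [12]. The proof of Theorem 2 uses a least favorable auxiliary pair, in the spirit of [13].

*Notation:* $\mathbf A\succeq\mathbf B$ ($\mathbf A\succ\mathbf B$) means that $\mathbf A-\mathbf B$ is positive semidefinite (definite); $\|\cdot\|$ is the Euclidean norm; $\mathbf e_1$ is the first coordinate vector; $\partial_{\mathbf e}$ is the derivative in the direction $\mathbf e$; and $\Phi$ is the standard normal distribution function. Eigenvalues are listed in nonincreasing order.

## II. System Model

The fusion center receives $\mathbf u\in\mathbb R^n$, distributed as $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$ under $\mathcal H_i$, with $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1\succ\mathbf 0$. After replacing $\mathbf u$ by $\boldsymbol\Sigma_0^{-1/2}(\mathbf u-\boldsymbol\mu_0)$, we have

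$$
\mathbf u\sim\begin{cases}\mathcal N(\mathbf 0,\mathbf I),&\mathcal H_0\\ \mathcal N(\boldsymbol\delta,\mathbf A),&\mathcal H_1\end{cases}\tag{1}
$$

where $\boldsymbol\delta=\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\mu_1-\boldsymbol\mu_0)$ and $\mathbf A=\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_1\boldsymbol\Sigma_0^{-1/2}$. The eigenvalues of $\mathbf A$ are $\lambda_1,\ldots,\lambda_n$. The ordering $\boldsymbol\Sigma_1\succeq\boldsymbol\Sigma_0$ becomes $\mathbf A\succeq\mathbf I$.

We fix $\varepsilon\in(0,1)$. The goal is to minimize the miss probability $P_m=1-P_d$ subject to the false alarm constraint $P_f\le\varepsilon$.

### A. Linear Fusion With $k$ Outputs

A *$k$-output rule*, $1\le k\le n$, forms $\mathbf x=\mathbf V^T\mathbf u$ for an $n\times k$ matrix $\mathbf V$ and applies an arbitrary, possibly randomized, test to $\mathbf x$. We may take $\mathbf V^T\mathbf V=\mathbf I$. Then $\mathbf x$ is standard normal under $\mathcal H_0$, while under $\mathcal H_1$

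$$
\mathbf x\sim\mathcal N(\mathbf b,\mathbf B),\qquad \mathbf b=\mathbf V^T\boldsymbol\delta,\quad\mathbf B=\mathbf V^T\mathbf A\mathbf V.\tag{2}
$$

Let $P_m^\star(k)$ be the smallest miss probability of a $k$-output rule with $P_f\le\varepsilon$. The threshold rules of [1] are one-output rules, and $P_m^\star(n)$ is the miss probability of the LRT.

A change in the law (2) alters the miss probability of any test by at most the total variation distance, and it does not affect $P_f$. Hence the best miss probability for a given $\mathbf V$ is continuous in $(\mathbf b,\mathbf B)$. By compactness, $P_m^\star(k)$ is attained and is continuous in $\mathbf A$.

### B. Likelihood-Ratio Test on the Outputs

For a given $\mathbf V$, the best test is the LRT based on $\mathbf x$. One special case will serve as a reference. Let

$$
\Psi(b,\sigma;\ell_2,\ldots,\ell_k)\tag{3}
$$

be the smallest miss probability, at level $\varepsilon$, for testing $\mathcal N(\mathbf 0,\mathbf I_k)$ against $\mathcal N(b\mathbf e_1,\operatorname{diag}(\sigma,\ell_2,\ldots,\ell_k))$. If the $\ell_j$ are equal, the test statistic combines one Gaussian variable and one chi-square variable, so its distribution is given by one-dimensional integrals.

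*Lemma 1:* For $\sigma,\ell_2,\ldots,\ell_k\ge1$, the function $\Psi$ is nonincreasing in $|b|$ and in each $\ell_j$.

*Proof:* The proof is given in Appendix A. ■

## III. Semidefinite Programming Formulation

Lemma 1 suggests fixing the variance $\sigma\in[\lambda_n,\lambda_1]$ of one output and making its mean as large as possible. This is the nonconvex problem

$$
\max_{\mathbf v}\ (\boldsymbol\delta^T\mathbf v)^2\quad\text{s.t.}\quad \mathbf v^T\mathbf A\mathbf v=\sigma,\quad\|\mathbf v\|=1.\tag{4}
$$

Its relaxation, which has the same form as [1, (21)], is

$$
\begin{aligned}b(\sigma)^2=\max_{\mathbf X\succeq\mathbf 0}\quad&\boldsymbol\delta^T\mathbf X\boldsymbol\delta\\ \text{s.t.}\quad&\operatorname{tr}\big((\mathbf A-\sigma\mathbf I)\mathbf X\big)=0,\quad\operatorname{tr}(\mathbf X)=1\end{aligned}\tag{5}
$$

where $b(\sigma)\ge0$. We use the following decomposition of Sturm and Zhang [10].

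*Lemma 2:* If $\mathbf X\succeq\mathbf 0$, $\mathbf G$ is symmetric, and $\operatorname{tr}(\mathbf G\mathbf X)=0$, then $\mathbf X=\sum_i\mathbf x_i\mathbf x_i^T$ with $\mathbf x_i^T\mathbf G\mathbf x_i=0$ for every $i$. ■

Apply Lemma 2 to a maximizer of (5), with $\mathbf G=\mathbf A-\sigma\mathbf I$. The maximizer is then a convex combination of feasible rank-one matrices, each of which must be optimal. As in [1], this gives a solution $\mathbf v$ of (4) with $|\boldsymbol\delta^T\mathbf v|=b(\sigma)$. Note that $\mathbf v$ lies in the range of the maximizer.

It remains to decide how the other $k-1$ outputs should be used. They could collect more of the mean, more of the variance, or some mixture of the two.

## IV. Fusion Rules From a Rank-One Solution

### A. Repeated Leading Eigenvalue

We call $\mathbf z$ a *pure leading direction* if $\mathbf A\mathbf z=\lambda_1\mathbf z$ and $\boldsymbol\delta^T\mathbf z=0$. If $\lambda_k=\lambda_1$, there are at least $k-1$ orthonormal pure leading directions.

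**Algorithm 1: Optimal $k$-Output Fusion**

Input: $\mathbf A\succeq\mathbf I$ with $\lambda_k=\lambda_1$, $\boldsymbol\delta$, and $\varepsilon$.

- Step 1: Choose orthonormal pure leading directions $\mathbf z_2,\ldots,\mathbf z_k$.
- Step 2: Find $\sigma\in[\lambda_n,\lambda_1]$ minimizing $\Psi(b(\sigma),\sigma;\lambda_1,\ldots,\lambda_1)$.
- Step 3: Solve (5) on the orthogonal complement of $\mathbf z_2,\ldots,\mathbf z_k$, and extract a rank-one solution $\mathbf v\mathbf v^T$ by Lemma 2.
- Step 4: Apply the LRT to the outputs of $\mathbf V=[\mathbf v,\mathbf z_2,\ldots,\mathbf z_k]$.

*Theorem 1:* Let $\mathbf A\succeq\mathbf I$. For every $\boldsymbol\delta$, $\varepsilon$, and $k$, the following statements hold.

i) The optimal miss probability satisfies

$$
P_m^\star(k)\ \ge\ \min_{\lambda_n\le\sigma\le\lambda_1}\Psi\big(b(\sigma),\sigma;\underbrace{\lambda_1,\ldots,\lambda_1}_{k-1}\big).\tag{6}
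$$

ii) If $\lambda_k=\lambda_1$, then (6) is an equality and Algorithm 1 is globally optimal among all $k$-output rules.

iii) If $\lambda_k=\lambda_1$ and $\mathbf A\succ\mathbf I$, then the range of every optimal $\mathbf V$ contains $k-1$ orthonormal pure leading directions.

*Proof:* We mix an output with an unused pure leading direction and show that, unless the rule has the structure in iii), some such mixture lowers the miss probability. The details are in Appendix B. ■

The subspaces searched by Algorithm 1 do not depend on $\varepsilon$, so this one family attains the entire optimal receiver operating characteristic. Interchanging the hypotheses therefore also solves the case $\boldsymbol\Sigma_1\preceq\boldsymbol\Sigma_0$, provided that $\lambda_n$ has multiplicity at least $k$.

For $k=1$, no assumption on $\mathbf A$ is needed. The same interchange extends the monotonicity in $|b|$ to $\sigma<1$, and equality in (6) follows directly from Section III.

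The scalar search in Step 2 can be made finite.

*Corollary 1:* Under the assumptions of Theorem 1 ii), for $0<\eta\le1$ it suffices to solve (5) at $O(1+\eta^{-1}\log\lambda_1)$ values of $\sigma$ to obtain a rule with $P_f\le\varepsilon$ and $P_m\le P_m^\star(k)+\eta$.

*Proof:* The value $b(\sigma)^2$ is concave in $\sigma$. It is largest at $\sigma_0=\boldsymbol\delta^T\mathbf A\boldsymbol\delta/\|\boldsymbol\delta\|^2$; if $\boldsymbol\delta=\mathbf 0$, take any $\sigma_0$. Use a grid that contains $\lambda_n$, $\sigma_0$, and $\lambda_1$, with consecutive ratios at most $1+\eta$.

Move the optimal $\sigma$ to the next grid point toward $\sigma_0$. At a fixed mean, this changes the alternative by at most $1-(1+\eta)^{-1/2}\le\eta$ in total variation. The move does not decrease $b(\sigma)$, so Lemma 1 completes the proof. ■

The multiplicity condition holds automatically when the sensors report repeatedly.

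*Corollary 2:* Suppose that $N$ sensors deliver independent snapshots $\mathbf u_1,\ldots,\mathbf u_M$, each distributed as $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$ under $\mathcal H_i$, with $\boldsymbol\Sigma_1\succeq\boldsymbol\Sigma_0\succ\mathbf 0$. Let $k\le M$. Among all rules that use $k$ linear combinations of the $MN$ measurements, an optimal one applies the LRT to

$$
\mathbf w^T\sum_{t=1}^M\mathbf u_t,\qquad \mathbf g^T\sum_{t=1}^Mc_{jt}\mathbf u_t,\quad j=2,\ldots,k.\tag{7}
$$

Here $\mathbf g$ is a leading eigenvector of $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_1$, and $\mathbf c_2,\ldots,\mathbf c_k\in\mathbb R^M$ are orthonormal vectors whose entries sum to zero. The weight vector is $\mathbf w=\boldsymbol\Sigma_0^{-1/2}\mathbf v$, where $\mathbf v\mathbf v^T$ solves the $N\times N$ single-snapshot problem (5) for some $\sigma$.

*Proof:* Whiten each snapshot and apply an orthogonal transformation in time whose first row is constant. The covariance under $\mathcal H_1$ then has $M$ identical diagonal blocks, and the mean lies in the first block. Thus $\lambda_k=\lambda_1$, and the last $k-1$ outputs in (7) correspond to pure leading directions.

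Given a feasible $\mathbf X$ in (5), place the sum of its diagonal blocks in the first block and set all other blocks to zero. This preserves feasibility and does not decrease the objective. Hence Step 3 can be carried out within the first block. ■

### B. Arbitrary Spectrum

We now allow any spectrum with $\boldsymbol\Delta=\mathbf A-\mathbf I\succ\mathbf 0$. The case $k=1$ was solved above. If $\boldsymbol\delta=\mathbf 0$, the $k$ leading eigenvectors are optimal, as in [5], by eigenvalue interlacing and Lemma 1. The next algorithm treats the remaining cases.

**Algorithm 2: $k$-Output Fusion for an Arbitrary Spectrum**

Input: $\mathbf A\succ\mathbf I$, $\boldsymbol\delta\ne\mathbf 0$, $k\ge2$, and $\varepsilon$.

- Step 1: For $\nu>0$, put $\mathbf m=(\mathbf I+\nu\boldsymbol\Delta)^{-1}\boldsymbol\delta$ and $\rho=\|\mathbf m\|$. For $\mathbf x\in\mathbb R^k$, define
$$Y=\rho x_1+\tfrac12\sum_{j=2}^k(1-\lambda_j^{-1})x_j^2.$$
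- Step 2: Let $\theta$ be the $(1-\varepsilon)$-quantile of $Y$ for standard normal $\mathbf x$. Let $G$ be the distribution function of $Y$ for $\mathbf x\sim\mathcal N(\rho\mathbf e_1,\operatorname{diag}(1,\lambda_2,\ldots,\lambda_k))$. Choose $\nu$ so that
$$G'(\theta)/G(\theta)=\nu.\tag{8}$$
- Step 3: Let $\mathbf z_2,\ldots,\mathbf z_k$ be the $k-1$ leading orthonormal eigenvectors of
$$\boldsymbol\Delta_{\mathbf m}=\boldsymbol\Delta-\frac{\boldsymbol\Delta\mathbf m\mathbf m^T\boldsymbol\Delta}{\mathbf m^T\boldsymbol\Delta\mathbf m}.$$
- Step 4: Decide $\mathcal H_1$ if
$$\mathbf m^T\mathbf u+\tfrac12\sum_{j=2}^k(1-\lambda_j^{-1})(\mathbf z_j^T\mathbf u)^2>\theta.\tag{9}$$

The vector $\mathbf m/\rho$ is again a rank-one solution of (5), for its own value of $\sigma$. Indeed, it attains equality in the Cauchy–Schwarz bound $(\boldsymbol\delta^T\mathbf v)^2\le(\boldsymbol\delta^T\mathbf m)\,\mathbf v^T(\mathbf I+\nu\boldsymbol\Delta)\mathbf v$.

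*Theorem 2:* Let $\mathbf A\succ\mathbf I$, $\boldsymbol\delta\ne\mathbf 0$, and $2\le k\le n$. Equation (8) has a solution. For any solution, the rule (9) has $P_f=\varepsilon$ and

$$
P_m\le\sqrt{\lambda_1}\;P_m^\star(k).\tag{10}
$$

More generally, for every $r$ with $k\le r\le n$,

$$
P_m\le\Big(\lambda_1\prod_{j=k+1}^r\lambda_j\Big)^{1/2}P_m^\star(r).\tag{11}
$$

*Proof:* The proof is given in Appendix C. ■

Taking $r=n$ compares the rule with the LRT on all the data. The same method applies to the original problem of [1].

*Corollary 3:* Let $\mathbf A\succeq\mathbf I$ and $\varepsilon\le1/2$. The best rule that compares one weighted sum with one threshold satisfies

$$
P_m\le\sqrt{\det\mathbf A}\;P_m^\star(n).\tag{12}
$$

*Proof:* The proof is given in Appendix D. ■

## V. Examples

We first illustrate Corollary 2 with $k=M$, that is, with one output per snapshot. Take two sensors with $\boldsymbol\Sigma_0=\mathbf I$, $\boldsymbol\Sigma_1=\operatorname{diag}(2,1)$, and mean difference $(0,d)^T$. Put $\kappa(\sigma)=\frac12(\ln\sigma+\sigma^{-1}-1)$, and choose $d^2/2=\kappa(2)\approx0.0966$.

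Suppose that a fixed weight vector $(\cos\phi,\sin\phi)^T$ is applied to every snapshot. By Stein's lemma, the best resulting miss exponent as $M\to\infty$ is

$$
\kappa(1+\cos^2\phi)+\frac{d^2\sin^2\phi}{2(1+\cos^2\phi)}\le\kappa(2),
$$

where we used the convexity of $\kappa$ on $[1,2]$. In contrast, (7) with $\mathbf w=(0,1)^T$ and $\mathbf g=(1,0)^T$ attains $d^2/2+\kappa(2)=2\kappa(2)$, which is the exponent of the LRT. The exponent doubles with the same number of outputs.

Next, take two sensors with $\boldsymbol\Sigma_1=c\boldsymbol\Sigma_0$, as in [1, Fig. 2]. For $c\ge1$ and $\varepsilon\le1/2$, (12) bounds the ratio of the miss probabilities by $c$, whatever the means.

The exponent $1/2$ of the determinant in (12) cannot be lowered. For $\boldsymbol\delta=\mathbf 0$ and $\mathbf A=c\mathbf I$, every threshold rule with $P_f\le1/2$ has $P_m\ge1/2$. For $c>1$, the LRT accepts $\mathcal H_0$ on a ball that does not depend on $c$, so its miss probability is $O(c^{-n/2})$ as $c\to\infty$.

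## VI. Conclusion

For ordered covariances, the rank-one solution that underlies single-output linear fusion also governs fusion with many outputs. Together with eigenvectors, it gives the exact Neyman–Pearson optimum when the leading eigenvalue has multiplicity at least $k$. Under strict ordering, it gives a $\sqrt{\lambda_1}$-approximation of the optimal miss probability for any spectrum. We have not determined the exact optimum for a general spectrum, and the results for $k\ge2$ do not cover an indefinite difference $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$.

## Appendix A
## Proof of Lemma 1

By symmetry, take $b\ge0$. If the two hypotheses coincide, then $\Psi=1-\varepsilon$, which is its largest possible value. Otherwise, the LRT accepts $\mathcal H_0$ on a set

$$
\Big\{\mathbf x:\ \tfrac12(1-\sigma^{-1})x_1^2+\frac{b}{\sigma}x_1+\tfrac12\sum_{j\ge2}(1-\ell_j^{-1})x_j^2\le\theta\Big\}.
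$$

Each nontrivial section in $x_1$ is a left half-line or an interval with a nonpositive center. Its probability under $\mathcal H_1$ cannot increase when the mean moves from $b$ to $b'\ge b$. Each nontrivial section in $x_j$, $j\ge2$, is a symmetric interval, whose probability cannot increase with the variance. Keeping the same set therefore preserves $P_f$ and does not increase $P_m$. ■

## Appendix B
## Proof of Theorem 1

We use Prékopa's theorem [11] in the following form: integrating a log-concave function over some of its variables gives a log-concave function of the others. We first prove a strict version of the Brascamp–Lieb variance inequality [12] for linear functions.

*Lemma 3:* Let $K\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $U$ be a quadratic function with Hessian $\mathbf H\succeq\mathbf 0$. Let $\mathbf x$ have density proportional to $e^{-U}$ on $K$. If $\mathbf H\mathbf e\ne\mathbf 0$, then

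$$
\operatorname{Var}(\mathbf e^T\mathbf H\mathbf x)<\mathbf e^T\mathbf H\mathbf e.
$$

*Proof:* Put $y=\mathbf e^T\mathbf H\mathbf x$ and $s=\mathbf e^T\mathbf H\mathbf e>0$. By the Cauchy–Schwarz inequality, $U-y^2/(2s)$ is convex. Prékopa's theorem shows that $y$ has density $f(y)=\exp(-y^2/(2s)-W(y))$ on a bounded interval $(y_-,y_+)$, with $W$ convex.

Being log-concave, $f$ is locally absolutely continuous and of bounded variation on this interval. With $\bar y=\mathbb E y$, integration by parts gives

$$
1=\big[(y-\bar y)f(y)\big]_{y_-}^{y_+}+\frac{\operatorname{Var}(y)}{s}+\mathbb E\big[(y-\bar y)W'(y)\big].
$$

The first term is nonnegative. So is the last, because $W'$ is nondecreasing. If the last term vanishes, then $W$ is affine, so $f$ has positive limits at the endpoints and the first term is positive. Hence $\operatorname{Var}(y)<s$. ■

Write $\lambda=\lambda_1$. We assume $\mathbf A\succ\mathbf I$ until the end of Step 4.

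*Step 1: An enlarged model.* Replace $\mathbf A$ by $\tilde{\mathbf A}=\operatorname{diag}(\mathbf A,\lambda\mathbf I_{k+1})$ and $\boldsymbol\delta$ by $\tilde{\boldsymbol\delta}=(\boldsymbol\delta^T,\mathbf 0^T)^T$. The optimal $k$-output miss probability $\tilde P$ in this model is at most $P_m^\star(k)$.

Let $\mathbf V$ attain $\tilde P$, and let $p_0,p_1$ be the densities of its output. Define $\mathbf b,\mathbf B$ as in (2) for the enlarged model, so that $\mathbf I\prec\mathbf B\preceq\lambda\mathbf I$. The LRT accepts $\mathcal H_0$ on

$$
K=\{\mathbf x:\ p_1(\mathbf x)\le\tau p_0(\mathbf x)\}
$$

for some $\tau>0$. Since $\mathbf I-\mathbf B^{-1}\succ\mathbf 0$, this is a compact ellipsoid with nonempty interior.

*Step 2: A perturbation that preserves $P_f$.* The appended space has dimension $k+1$, so it contains a unit vector $\mathbf z$ with $\mathbf V^T\mathbf z=\mathbf 0$. Under $\mathcal H_1$, the variable $\mathbf z^T\mathbf u$ is $\mathcal N(0,\lambda)$ and is independent of $\mathbf V^T\mathbf u$.

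For a unit vector $\mathbf e\in\mathbb R^k$ and $0\le h<1$, put

$$
\mathbf V_h=\mathbf V+\big[(\sqrt{1-h}-1)\mathbf V\mathbf e+\sqrt h\,\mathbf z\big]\mathbf e^T.
$$

The columns of $\mathbf V_h$ are orthonormal. Thus the acceptance region $K$ still gives $P_f=\varepsilon$.

Under $\mathcal H_1$, the new output has mean $\mathbf R_h\mathbf b$ and covariance $\mathbf R_h\mathbf B\mathbf R_h+\lambda h\mathbf e\mathbf e^T$, where $\mathbf R_h=\mathbf I+(\sqrt{1-h}-1)\mathbf e\mathbf e^T$. Its density $p_{1,h}$ is smooth in $(h,\mathbf x)$, and differentiation gives

$$
2\,\partial_hp_{1,h}\big|_{h=0}=\partial_{\mathbf e}\big[\lambda\,\partial_{\mathbf e}p_1+(\mathbf e^T\mathbf x)p_1\big].
$$

Since $\mathbf V$ is optimal, the integral of this expression over $K$ is nonnegative. Using $\partial_{\mathbf e}\ln p_0=-\mathbf e^T\mathbf x$ and the divergence theorem, we obtain

$$
\int_{\partial K}(\mathbf e^T\mathbf n)\,p_1\,\partial_{\mathbf e}(\lambda\ln p_1-\ln p_0)\,dS\ge0,\tag{13}
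$$

where $\mathbf n$ is the outward unit normal.

*Step 3: Extrapolation of the densities.* Define $U$ by

$$
e^{-U}=\big(p_1^\lambda/p_0\big)^{1/(\lambda-1)}.
$$

This is a quadratic function with

$$
\nabla U=\mathbf H\mathbf x-\frac{\lambda}{\lambda-1}\mathbf B^{-1}\mathbf b,\qquad\mathbf H=\frac{\lambda\mathbf B^{-1}-\mathbf I}{\lambda-1}\succeq\mathbf 0.\tag{14}
$$

On $\partial K$ we have $p_1=\tau p_0$, and hence $e^{-U}=\tau^{1/(\lambda-1)}p_1$. The left side of (13) is therefore a positive multiple of $\int_{\partial K}(\mathbf e^T\mathbf n)\,\partial_{\mathbf e}(e^{-U})\,dS$. A second application of the divergence theorem yields

$$
\int_K\big[(\partial_{\mathbf e}U)^2-\mathbf e^T\mathbf H\mathbf e\big]e^{-U}d\mathbf x\ge0\qquad\text{for all }\mathbf e.\tag{15}
$$

Let expectations refer to the density proportional to $e^{-U}$ on $K$. The subspace

$$
E=\{\mathbf e:\ \mathbb E\,\partial_{\mathbf e}U=0\}
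$$

has dimension at least $k-1$. For $\mathbf e\in E$, (15) states that $\operatorname{Var}(\mathbf e^T\mathbf H\mathbf x)\ge\mathbf e^T\mathbf H\mathbf e$. Lemma 3 forces $\mathbf H\mathbf e=\mathbf 0$, that is, $\mathbf B\mathbf e=\lambda\mathbf e$. By (14), $\partial_{\mathbf e}U$ is then the constant $-\mathbf e^T\mathbf b/(\lambda-1)$, and its mean is zero. Consequently,

$$
\mathbf B\mathbf e=\lambda\mathbf e\quad\text{and}\quad\mathbf e^T\mathbf b=0\qquad\text{for all }\mathbf e\in E.\tag{16}
$$

*Step 4: The lower bound.* Take $k-1$ orthonormal vectors in $E$, and complete them to an orthonormal basis by $\mathbf e_0$. By (16), $\mathbf B$ is diagonal in this basis and $\mathbf b$ is parallel to $\mathbf e_0$. Split $\mathbf V\mathbf e_0$ into its original part $\mathbf v_1$ and its appended part $\mathbf v_2$. Then

$$
\tilde P=\Psi(\boldsymbol\delta^T\mathbf v_1,\sigma;\lambda,\ldots,\lambda),\qquad\sigma=\mathbf v_1^T\mathbf A\mathbf v_1+\lambda\|\mathbf v_2\|^2.
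$$

Let $\mathbf z_0$ be a unit leading eigenvector of $\mathbf A$. The matrix $\mathbf v_1\mathbf v_1^T+\|\mathbf v_2\|^2\mathbf z_0\mathbf z_0^T$ is feasible for (5), so $b(\sigma)\ge|\boldsymbol\delta^T\mathbf v_1|$. Lemma 1 gives

$$
P_m^\star(k)\ge\tilde P\ge\Psi(b(\sigma),\sigma;\lambda,\ldots,\lambda).\tag{17}
$$

By Lemmas 1 and 2, the right side of (6) equals the minimum of $\Psi(\boldsymbol\delta^T\mathbf v,\mathbf v^T\mathbf A\mathbf v;\lambda_1,\ldots,\lambda_1)$ over unit vectors $\mathbf v$. It is therefore attained and continuous in $\mathbf A$. For $\mathbf A\succeq\mathbf I$, apply (17) to $\mathbf A+\zeta\mathbf I$ and let $\zeta\downarrow0$. This proves i).

*Step 5: Attainment.* Suppose that $\lambda_k=\lambda$. Let $\mathbf P$ be the projector onto the orthogonal complement of the vectors $\mathbf z_2,\ldots,\mathbf z_k$ in Algorithm 1. We may choose the leading eigenvector $\mathbf z_0$ in the range of $\mathbf P$.

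If $\mathbf X$ is feasible for (5), then so is

$$
\mathbf P\mathbf X\mathbf P+\big(1-\operatorname{tr}(\mathbf P\mathbf X\mathbf P)\big)\mathbf z_0\mathbf z_0^T.
$$

Its objective value is no smaller, because $\mathbf P\boldsymbol\delta=\boldsymbol\delta$. Thus the restriction in Step 3 of Algorithm 1 does not change $b(\sigma)$. The algorithm returns outputs with $\mathbf B=\operatorname{diag}(\sigma,\lambda,\ldots,\lambda)$ and $\mathbf b=\pm b(\sigma)\mathbf e_1$, which proves ii).

If in addition $\mathbf A\succ\mathbf I$, then ii) and (17) give $\tilde P=P_m^\star(k)$. Every optimal $\mathbf V$ in the original model is thus optimal in the enlarged model and satisfies (16). Since $\mathbf A\preceq\lambda\mathbf I$, the vectors $\mathbf V\mathbf e$ with $\mathbf e\in E$ are pure leading directions. This proves iii). ■

## Appendix C
## Proof of Theorem 2

We use the following consequence of eigenvalue interlacing. If $\mathbf D\succ\mathbf 0$ and $\mathbf w\ne\mathbf 0$, then

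$$
\mathbf D_{\mathbf w}=\mathbf D-\frac{\mathbf D\mathbf w\mathbf w^T\mathbf D}{\mathbf w^T\mathbf D\mathbf w}\tag{18}
$$

satisfies $\mathbf 0\preceq\mathbf D_{\mathbf w}\preceq\mathbf D$ and has kernel spanned by $\mathbf w$. Its $j$th eigenvalue is at least the $(j+1)$th eigenvalue of $\mathbf D$.

We begin with a lower bound that applies to every rule.

*Lemma 4:* Let $\mathbf A\succ\mathbf I$ and $1\le k\le r\le n$. For any $\mathbf m\in\mathbb R^n$, put $J=(\boldsymbol\delta-\mathbf m)^T\boldsymbol\Delta^{-1}(\boldsymbol\delta-\mathbf m)$. Then

$$
P_m^\star(r)\ge\Big(\lambda_1\prod_{j=k+1}^r\lambda_j\Big)^{-1/2}e^{-J/2}\,\Psi(\|\mathbf m\|,1;\lambda_2,\ldots,\lambda_k).\tag{19}
$$

*Proof:* Fix a rule with $r$ outputs and parameters $(\mathbf b,\mathbf B)$. The eigenvalues $\beta_j$ of $\mathbf B$ satisfy $1<\beta_j\le\lambda_j$. Let $\mathbf m'$ minimize

$$
(\mathbf b-\mathbf m')^T(\mathbf B-\mathbf I)^{-1}(\mathbf b-\mathbf m')
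$$

over $\|\mathbf m'\|\le\|\mathbf m\|$, and call the minimum $J'$. The vector $\mathbf V^T\mathbf m$ is feasible, and $\mathbf V(\mathbf V^T\boldsymbol\Delta\mathbf V)^{-1}\mathbf V^T\preceq\boldsymbol\Delta^{-1}$. Hence $J'\le J$.

Put $\mathbf x'=\mathbf m'-(\mathbf B-\mathbf I)^{-1}(\mathbf b-\mathbf m')$. Both $\mathbf m'$ and $\mathbf x'$ are multiples of one unit vector $\mathbf w$. For $\mathbf m\ne\mathbf 0$, this is the Lagrange condition; for $\mathbf m=\mathbf 0$, it holds because $\mathbf m'=\mathbf 0$. With $\mathbf D=\mathbf I-\mathbf B^{-1}$, completing the square gives

$$
(\mathbf x-\mathbf b)^T\mathbf B^{-1}(\mathbf x-\mathbf b)=\|\mathbf x-\mathbf m'\|^2+J'-(\mathbf x-\mathbf x')^T\mathbf D(\mathbf x-\mathbf x').\tag{20}
$$

By lowering the eigenvalues of (18), we obtain a matrix $\mathbf 0\preceq\mathbf D'\preceq\mathbf D$ with $\mathbf D'\mathbf w=\mathbf 0$ whose nonzero eigenvalues are $1-\beta_2^{-1},\ldots,1-\beta_k^{-1}$. Since $\mathbf D'$ annihilates $\mathbf x'$ and $\mathbf m'$, the right side of (20) is at most

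$$
J'+(\mathbf x-\mathbf m')^T(\mathbf I-\mathbf D')(\mathbf x-\mathbf m').
$$

Let $p'$ be the density of $\mathcal N(\mathbf m',(\mathbf I-\mathbf D')^{-1})$. We have shown that the output density under $\mathcal H_1$ satisfies, pointwise,

$$
p_1\ge\Big(\beta_1\prod_{j=k+1}^r\beta_j\Big)^{-1/2}e^{-J'/2}\,p'.
$$

Every test of level $\varepsilon$ has miss probability at least $\Psi(\|\mathbf m'\|,1;\beta_2,\ldots,\beta_k)$ against $p'$. Indeed, in a suitable orthonormal basis, the remaining $r-k$ coordinates are independent standard normal variables under both hypotheses. Lemma 1 now gives (19). ■

*Existence of a solution to (8).* For $\rho>0$, the variable $Y$ contains an independent Gaussian summand. Hence $\theta$ and $G'(\theta)/G(\theta)$ are continuous in $\rho$, and the ratio is positive. As $\nu\downarrow0$, we have $\rho\to\|\boldsymbol\delta\|>0$, so the ratio exceeds $\nu$.

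As $\nu\to\infty$, we have $\rho\to0$. Since $k\ge2$, the threshold $\theta$ converges to a quantile $\theta_0>0$ of a weighted chi-square variable. The function $Y$ is convex in $\mathbf x$, so $G$ is log-concave by Prékopa's theorem. Therefore

$$
\frac{G'(\theta)}{G(\theta)}\le-\frac{2}{\theta_0}\ln G(\theta-\theta_0/2).
$$

The right side has a finite limit, so the ratio is eventually less than $\nu$. The intermediate value theorem gives a solution.

*Performance of the rule.* By (18), the vectors $\mathbf m/\rho,\mathbf z_2,\ldots,\mathbf z_k$ are orthonormal. Thus (9) has $P_f=\varepsilon$. Moreover,

$$
\mathbf C=\mathbf I+\sum_{j=2}^k(\lambda_j-1)\mathbf z_j\mathbf z_j^T\preceq\mathbf I+\boldsymbol\Delta_{\mathbf m}\preceq\mathbf A.
$$

Under $\mathcal H_1$, we may therefore write $\mathbf u=\mathbf s+\boldsymbol\xi$, with independent $\mathbf s\sim\mathcal N(\boldsymbol\delta,\mathbf A-\mathbf C)$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf C)$.

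Let $F(\mathbf s)$ be the conditional miss probability. The acceptance region of (9) is convex, so the smooth, positive function $F$ is log-concave. Since (9) is the LRT against $\mathcal N(\mathbf m,\mathbf C)$,

$$
F(\mathbf m)=G(\theta)=\Psi(\rho,1;\lambda_2,\ldots,\lambda_k).
$$

The function $F$ depends only on $\mathbf m^T\mathbf s$ and the coordinates $\mathbf z_j^T\mathbf s$. It is even in each of the latter, and they vanish at $\mathbf s=\mathbf m$. Hence (8) gives $\nabla\ln F(\mathbf m)=-\nu\mathbf m$, and log-concavity implies

$$
F(\mathbf s)\le F(\mathbf m)\exp\big(-\nu\mathbf m^T(\mathbf s-\mathbf m)\big).
$$

Now $\boldsymbol\delta-\mathbf m=\nu\boldsymbol\Delta\mathbf m$ and $\mathbf m^T(\mathbf A-\mathbf C)\mathbf m=\mathbf m^T\boldsymbol\Delta\mathbf m$. Averaging over $\mathbf s$ yields

$$
P_m\le F(\mathbf m)\exp\big(-\tfrac12\nu^2\mathbf m^T\boldsymbol\Delta\mathbf m\big)=e^{-J/2}\,\Psi(\rho,1;\lambda_2,\ldots,\lambda_k).
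$$

Combining this with Lemma 4 proves (11), and (10) is the case $r=k$. ■

## Appendix D
## Proof of Corollary 3

By continuity, we may assume $\boldsymbol\Delta\succ\mathbf 0$. Let $q=\Phi^{-1}(1-\varepsilon)\ge0$ and $\mathbf s\sim\mathcal N(\boldsymbol\delta,\boldsymbol\Delta)$. Define

$$
R(\mathbf w)=\mathbb E\,\Phi(q-\mathbf w^T\mathbf s)=\Phi\left(\frac{q-\boldsymbol\delta^T\mathbf w}{\sqrt{1+\mathbf w^T\boldsymbol\Delta\mathbf w}}\right).
$$

For a unit vector $\mathbf w$, this is the miss probability of the level-$\varepsilon$ rule that decides $\mathcal H_1$ when $\mathbf w^T\mathbf u>q$.

Let $\mathbf m$ minimize the convex, coercive function

$$
-\ln\Phi(q-\|\mathbf m\|)+\tfrac12(\boldsymbol\delta-\mathbf m)^T\boldsymbol\Delta^{-1}(\boldsymbol\delta-\mathbf m).
$$

Put $\rho=\|\mathbf m\|$ and $a=\Phi'(q-\rho)/\Phi(q-\rho)$. The subgradient condition supplies a vector $\mathbf w$ with

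$$
\|\mathbf w\|\le1,\qquad\mathbf w^T\mathbf m=\rho,\qquad\boldsymbol\delta-\mathbf m=a\boldsymbol\Delta\mathbf w.
$$

In particular, $\boldsymbol\delta^T\mathbf w\ge0$, and the quantity $J$ in Lemma 4 equals $a^2\mathbf w^T\boldsymbol\Delta\mathbf w$. The log-concavity of $\Phi$ gives

$$
R(\mathbf w)\le\Phi(q-\rho)\,\mathbb E\,e^{-a\mathbf w^T(\mathbf s-\mathbf m)}=e^{-J/2}\,\Phi(q-\rho).
$$

Since $\Psi(\rho,1)=\Phi(q-\rho)$, Lemma 4 with $k=1$ and $r=n$ shows that $R(\mathbf w)\le\sqrt{\det\mathbf A}\,P_m^\star(n)$.

It remains to normalize $\mathbf w$. Write $\mathbf w=t\mathbf v$ with $0\le t\le1$, $\|\mathbf v\|=1$, and $\boldsymbol\delta^T\mathbf v\ge0$. The derivative of $R(t\mathbf v)$ in $t$ has the sign of $-\boldsymbol\delta^T\mathbf v-qt\,\mathbf v^T\boldsymbol\Delta\mathbf v\le0$. Thus $R(\mathbf v)\le R(\mathbf w)$, which proves (12). ■
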